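\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Onset of universal level and S-matrix fluctuations\\ under Gaussian perturbations of any rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arbitrary real symmetric or complex Hermitian matrix is perturbed by a GOE or GUE matrix, by independent Gaussian rank-one scatterers of arbitrary strengths, or by both. We work at a fixed energy where the mean-field equation has a non-real, uniformly nondegenerate solution. We prove that the levels acquire Wigner--Dyson statistics as soon as the ratio of spreading width to level spacing diverges, however slowly. The divergence cannot be dropped. For Gaussian channel couplings and an independent Gaussian probe, the parameter dependent S-matrix then has the same limit law as in the Gaussian ensembles. We also show that, among spectra of asymptotically uniform density, only the Wigner--Dyson spectrum keeps the law of its resolvent trace under one such perturbation of fixed nonzero strength.
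\end{abstract}

The stochastic theory of chaotic scattering rests on a postulate: the Hamiltonian of the interaction region belongs to the Gaussian orthogonal ensemble (GOE, $\beta=1$) or to the Gaussian unitary ensemble (GUE, $\beta=2$). The postulate yields the energy correlations of the S-matrix \cite{VWZ}. Mac\^edo \cite{Macedo} used it to carry the parametric correlations of Simons and Altshuler \cite{SA} over to open systems, and put forward the resulting autocorrelator as a signature of quantum chaos. Such a calculation leaves two questions open. How much randomness does a system need before its S-matrix fluctuates in this way? And does the response to a perturbation single out Wigner--Dyson statistics among all others?

A natural setting for both questions is a cavity with an arbitrary spectrum, disturbed by an extended random perturbation \cite{RP} or by small scatterers \cite{Seba}. The disturbance spreads each unperturbed state over an energy interval $\Gamma^\downarrow$. The expectation, going back to Rosenzweig and Porter \cite{RP} and Dyson \cite{Dyson}, is that random matrix statistics appear once $\Gamma^\downarrow$ is much larger than the level spacing $\Delta$. The total number $N$ of levels should play no role.

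Rigorous results have come mainly from two methods. For a GUE perturbation there are determinantal formulas \cite{Joh}. They reach weak perturbations under rigidity assumptions on the unperturbed spectrum \cite{CNV}, and describe the relaxation of infinite systems from classes of initial configurations \cite{KT,AL}. For both symmetry classes, the analysis of Dyson's Brownian motion \cite{ESY} led to the theorem of Landon, Sosoe and Yau \cite{LSY}. It gives fixed-energy universality when $\Gamma^\downarrow/\Delta\ge N^\epsilon$ and the unperturbed density is regular on a scale below $\Gamma^\downarrow$ by a power of $N$. Randomly rotated perturbations of macroscopic size were treated by Che and Landon \cite{CL}. Najnudel and Vir\'ag \cite{NV} showed that Wigner--Dyson statistics, once present, survive the addition of a scatterer. We know of no result for general spectra with $\beta=1$ in the range $1\ll\Gamma^\downarrow/\Delta\le N^{o(1)}$, nor of one for a slowly growing number of scatterers of arbitrary strengths.

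Recently Bourgade and Huang \cite{BH} proved that the bulk statistics are characterized by their loop equations. Here we derive those equations at any regular energy from the single condition $\Gamma^\downarrow/\Delta\to\infty$. The idea is to regard the scatterers as closed channels, whose strengths act on an auxiliary S-matrix by phase factors. Applied to two scatterers at a time, this shows that all eigenstates near the given energy have the same mean intensity on the scatterers. An exact identity for one scatterer then becomes the loop equation. Besides Ref.~\cite{BH}, we borrow the method of random characteristics from von Soosten and Warzel \cite{SW}, and the control of eigenstate expectations by a trace with two resolvents from Cipolloni, Erd\H os and Schr\"oder \cite{CES}. The action by phases is the one that appears in Wigner's invariance property \cite{BFB}.

The model is the following. Matrices and vectors are real for $\beta=1$ and complex for $\beta=2$, and angular brackets denote expectation. A Gaussian vector $u$ has independent standard entries, so that $\langle uu^*\rangle=1$. A Gaussian matrix $B$ is a GOE or GUE matrix with variance $1$ off the diagonal and $2/\beta$ on it. It has the same covariance as $uu^*-1$. Let $H$ be any deterministic self-adjoint $N\times N$ matrix, and put
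\begin{equation}
M=H+\sqrt\tau\,B+\sum_{j=1}^r v_j\,u_ju_j^*,
\label{model}
\end{equation}
where $\tau\ge0$, the $v_j$ are nonzero real numbers, and $B,u_1,\dots,u_r$ are independent and Gaussian. The mean-field equation \cite{MP} at a real energy $E$ is
\begin{equation}
\kappa={\cal F}(\kappa)\equiv\tr\,(H-\omega(\kappa))^{-1},\qquad
\omega(\kappa)=E+\tau\kappa-\sum_j\frac{v_j}{1+v_j\kappa}.
\label{mf}
\end{equation}
We call $E$ \emph{$c$-regular} if (\ref{mf}) has a solution with
\begin{equation}
\Im\kappa>0,\qquad |1-{\cal F}'(\kappa)|\ge c>0 .
\label{reg}
\end{equation}
The second condition keeps $E$ away from edges and cusps of the mean density, where ${\cal F}'(\kappa)=1$. With $\omega=\omega(\kappa)$ we define
\[
\Delta=\frac{\pi}{\Im\kappa},\qquad \Gamma^\downarrow=2\Im\omega,\qquad
s=\Im\omega\,\Im\kappa=\frac{\pi\Gamma^\downarrow}{2\Delta}.
\]
We shift and rescale the energy so that $E=0$ and $\kappa=a+i$ with $a$ real, and write
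\[
G(z)=(M-z)^{-1},\qquad m(z)=\tr G(z)-a .
\]
Convergence of such functions is always locally uniform off the real axis. By $\Sine$ we mean the bulk limit of the GOE or GUE levels with mean spacing $\pi$.

Our main result answers the first question.

\begin{theorem}
Fix $\beta\in\{1,2\}$ and $c>0$. Take any sequence of systems (\ref{model}), in which $N,H,\tau,r,v_j$ and $E$ may all vary, such that $E$ is $c$-regular and $s\to\infty$. In the above units the eigenvalues of $M$ converge in law to $\Sine$. Moreover, $m$ converges in law to a function $m_\beta$ whose law depends only on $\beta$, and $m_\beta(iy)\to i$ in probability as $y\to\infty$.
\end{theorem}

No relation between $s$ and $N$ is required, and no bound on $H$ or on the $v_j$. The hypotheses hold whenever the unperturbed density is flat on the scale $\Gamma^\downarrow$. Indeed, let $\Im\kappa_0=1$ and $\omega_0=\omega(\kappa_0)$, and suppose that
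\begin{equation}
s_0\equiv\Im\omega_0\to\infty,\qquad
\sup_{|w-\omega_0|\le s_0/2}\bigl|\tr(H-w)^{-1}-\kappa_0\bigr|\to0 .
\label{flat}
\end{equation}
On the disc $|\kappa-\kappa_0|\le1/4$ one has $|\omega(\kappa)-\omega_0|\le s_0/3$, so ${\cal F}-\kappa_0\to0$ uniformly there. Rouch\'e's theorem gives a solution $\kappa=\kappa_0+o(1)$, with ${\cal F}'(\kappa)\to0$ and $s/s_0\to1$. For Dyson's Brownian motion in the usual normalization, with $\tau=t/N$ and $\Delta$ of order $1/N$, the condition $s\to\infty$ reads $Nt\to\infty$.

No finite value of $s$ suffices. Let $H$ have the levels $\pi(n+\frac12)$, $-N/2\le n<N/2$. Take $\tau=0$ and $v_j=1$, with $r$ large but fixed, and let $N\to\infty$. Then $\tr(H-w)^{-1}\to\tan w$, and the same argument shows that $E=0$ is regular with $s\approx r/2$. By interlacing no gap in the limit exceeds $(r+1)\pi$, whereas $\Sine$ has arbitrarily long gaps.

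We now open the system. The matrix $M$ takes the place of the Gaussian Hamiltonian $H_\beta(0)$ of Ref.~\cite{Macedo}. Let $B'$ be a Gaussian matrix and let $W$ consist of $\Lambda$ Gaussian columns, all independent of each other and of $M$. For a fixed positive diagonal matrix $g$ put
\begin{equation}
{\cal K}(z,U)=W^*(M+UB'+U^2a-z)^{-1}W-a,\qquad
S(z,U)=\frac{1+ig^{1/2}{\cal K}g^{1/2}}{1-ig^{1/2}{\cal K}g^{1/2}} .
\label{S}
\end{equation}
For $a=0$ this is the S-matrix of Refs.~\cite{VWZ,Macedo}. The terms containing $a$ remove the deterministic shifts caused by distant levels.

\begin{theorem}
Assume the hypotheses of Theorem 1, and fix $\Lambda$ and $g$. The joint law of finitely many matrices $S(z_\alpha,U_\alpha)$, with $\Im z_\alpha\ge0$ and $U_\alpha$ real, converges. The limit is the one obtained when $M$ is itself a GOE or GUE matrix at the band centre.
\end{theorem}

In particular, Mac\^edo's correlator $\chi_\beta(U)$ has the same limit as in the Gaussian ensembles for every fixed set of channels. Its subsequent limit of many weak channels is therefore the quantity computed in Ref.~\cite{Macedo}. The same universality holds for parametric correlators of cross sections, of every order.

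To answer the second question, call a sequence of random self-adjoint matrices $A_N$ and real constants $a_N$ \emph{admissible} if $\tr(A_N-z)^{-1}-a_N$ converges in law to a function $\mu$ with $\mu(iy)\to i$ in probability as $y\to\infty$. This expresses that the limiting spectrum has asymptotically uniform density $1/\pi$. Symmetric truncations of an equally spaced or a Poisson spectrum are examples. Such a $\mu$ is determined by its poles $x_n$, since
\begin{equation}
\mu(z)=i+\lim_{y\to\infty}\sum_n\Bigl(\frac1{x_n-z}-\frac1{x_n-iy}\Bigr)\quad\mbox{in probability.}
\label{poles}
\end{equation}

\begin{theorem}
Let $(A_N,a_N)$ be admissible with limit $\mu$. Fix $\tau\ge0$ and real numbers $b_1,\dots,b_r$ different from the $a_N$, with $\tau+r>0$. Let
\[
V_N=\sqrt\tau\,B+\tau a_N+\sum_{j=1}^r\frac{u_ju_j^*}{b_j-a_N}
\]
be independent of $A_N$. Then $\tr(A_N+V_N-z)^{-1}-a_N$ converges in law to the same $\mu$ if and only if the poles of $\mu$ have the law $\Sine$.
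\end{theorem}

For $\tau=0$ and $r=1$ the perturbation is one step of the Markov chain of Ref.~\cite{NV}. For $\beta=1,2$ the theorem thus shows that the invariant law found there is unique among admissible limits. Stationarity in energy is not assumed.

The proofs occupy five steps: (I) preliminary formulas, (II) the resolvent on a mesoscopic scale, (III) the intensity on the scatterers, (IV) the loop equations, and (V) channels and perturbations of finite strength.

\medskip
(I) -- In proving Theorem 1 we may assume $\tau=0$. For a given system, replace $\sqrt\tau B$ by $n$ scatterers of strength $\sqrt{\tau/2n}$ and $n$ of the opposite strength. As $n\to\infty$ at fixed $N$, the new matrix converges in law to $M$ and the new ${\cal F}$ converges locally uniformly to the old one. The simple root $\kappa$ persists by Hurwitz's theorem. It is then enough to take $n$ sufficiently large for each member of the sequence, with $c/2$ in place of $c$. We put
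\[
b_j=a+\frac1{v_j},\qquad p_j=\frac1{1+b_j^2},\qquad\mbox{so that}\qquad
\omega=-\sum_j\frac1{b_j+i},\qquad s=\sum_jp_j .
\]

A Herglotz function is analytic in the upper half-plane with nonnegative imaginary part, and is extended by reflection. We use Harnack's inequality, the bound $|f^{(n)}(z)|\le n!\,\Im f(z)/(\Im z)^n$ for $n\ge1$, and the compactness of the sets $\{f:|f(i)|\le C\}$.

Let $R(z)$ be the resolvent of a fixed matrix with levels $x_n$, and let $\mathsf u$ consist of $d$ Gaussian columns. Put $\mu=\tr R-a$ and $K=\mathsf u^*R\mathsf u-a$. Adding the columns as scatterers, with $b={\rm diag}(b_j)$, changes $R$ and $\mu$ into
\begin{equation}
R-R\mathsf u\,(b+K)^{-1}\mathsf u^*R,\qquad \mu-\partial_z\log\det(b+K).
\label{wood}
\end{equation}
For $d=1$ the change in $\mu$ is $-K'/(b+K)$. Hence each scatterer changes $\mu$ by at most $1/\Im z$. In the eigenbasis,
\begin{equation}
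D(z)\equiv K(z)-\mu(z)=\sum_n\frac{\mathsf g_n\mathsf g_n^*-1}{x_n-z},
\label{D}
\end{equation}
with independent Gaussian $d$-vectors $\mathsf g_n$. If $d\le2$, $|\mu(z)-i|\le1/2$ and $h=\Im z\ge h_0(q)$, the $L^q$ norms satisfy
\begin{equation}
\|D\|_q\le C_qh^{-1/2},\qquad \|D'\|_q\le C_qh^{-3/2},\qquad \|(\Im K)^{-1}\|_q\le C_q .
\label{gauss}
\end{equation}
The first two bounds follow from $\sum_n|x_n-z|^{-2}=\Im\mu/h$. For the third, Schur's formula writes each diagonal entry of $(\Im K)^{-1}$ as $1/(u^*Ju)$, where $J$ is independent of $u$, $0\le J\le1/h$ and $\tr J\ge1/4$. By concavity of the logarithm, $\langle e^{-\lambda u^*Ju}\rangle\le(1+2\lambda/\beta h)^{-\beta h/8}$. Integrating against $\lambda^{q-1}d\lambda$ gives the bound.

In (II)--(IV) constants do not depend on the system, and $s$ is large. We write $X\prec Y$ if the probability of $|X|>s^\epsilon Y$ is $O(s^{-q})$ for all $\epsilon,q>0$. The mesoscopic scale will be
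\[
\eta=s^{1/4}.
\]

\medskip
(II) -- We need the size of $m-i$ at height $\eta$, and a better bound for its mean.

\begin{lemma}
{\rm(a)} $\sup_{|z-i\eta|\le\eta/2}|m(z)-i|\prec1/\eta$.

{\rm(b)} For $|z-i\eta|\le\eta/4$ one has $\bigl\langle(m(z)-i)\,{\bf 1}\{|m(z)-i|\le1\}\bigr\rangle=O(\eta^{-3/2})$.
\end{lemma}

\noindent{\it Proof.} Let $m_j$ be the function $m$ when only the first $j$ scatterers are present. Thus $m_0(\omega)=i$ and $m_r=m$. For $|\xi|\le s^{2/3}$ define
\[
\nu=m_0(\omega+\xi)=i+O(|\xi|/s),\qquad
\gamma_j(\xi)=\omega+\xi+\sum_{l\le j}\frac1{b_l+\nu},\qquad h_j=\Im\gamma_j(\xi).
\]
Fix $\xi$ and an index $n$ with $h_n\ge\eta/4$. Since $h_0\asymp s$ and $h_{j-1}-h_j\asymp p_j\le1$, for $j\le n$ we have
\begin{equation}
\sum_{l\le j}p_lh_l^{-k}\le C_kh_j^{1-k}\quad(k>1),\qquad \sum_{l\le j}p_lh_l^{-1}\le C\log s .
\label{sums}
\end{equation}

Follow the random characteristic
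\[
z_0=\omega+\xi,\qquad \nu_j=m_j(z_j),\qquad z_j=z_{j-1}+\frac1{b_j+\nu_{j-1}},
\]
which has $\nu_0=\nu$. For $0<\epsilon\le1/100$, stop it at the first index $\theta$ with $|\nu_\theta-\nu|>s^\epsilon/h_\theta$. For $j\le\min(\theta,n)$, Eq.~(\ref{sums}) gives
\begin{equation}
|z_j-\gamma_j(\xi)|\le Cs^\epsilon\log s ,
\label{track}
\end{equation}
so $\Im z_j\asymp h_j$.

Consider one such step, conditionally on the earlier scatterers. Write $f=m_{j-1}$ and $b=b_j$, and let $K=f+D$ be the quadratic form of $u_j$. With all functions evaluated at $z_j$ unless indicated,
\begin{gather*}
\nu_j-\nu_{j-1}=f(z_j)-f(z_{j-1})-\frac{K'}{b+K},\\
\frac{K'}{b+K}=\frac{f'+D'}{b+f}-\frac{(f'+D')D}{(b+f)^2}+\frac{K'D^2}{(b+f)^2(b+K)} .
\end{gather*}
Let $f_1\le C/h_j$ and $f_2\le C/h_j^2$ be the maxima of $|f'|$ and $|f''|$ on the segment $[z_{j-1},z_j]$. Taylor's formula gives
\[
f(z_j)-f(z_{j-1})=\frac{f'}{b+f}+O\bigl(p_j(f_2+f_1^2)\bigr),
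\]
so the leading terms cancel. We have $\langle DD'\rangle=f''/\beta$ and $|b+K|\ge\Im K$. By (\ref{gauss}), the conditional mean of $\nu_j-\nu_{j-1}$ is therefore
\begin{equation}
O\bigl(p_j(f_2+f_1/h_j+h_j^{-5/2})\bigr),
\label{drift}
\end{equation}
which is $O(p_jh_j^{-2})$. The centred part has conditional $L^q$ norm $O(p_j^{1/2}h_j^{-3/2})$.

By (\ref{sums}) the drift accumulated up to step $j$ is $O(1/h_j)$. By the inequalities of Burkholder and Minkowski, the maximum of the stopped martingale up to step $j$ has $L^q$ norm $O(1/h_j)$. Apply Markov's inequality on each of the $O(\log s)$ dyadic ranges of $h_j$. It follows that $\theta\le n$ has probability $O(s^{-q})$ for every $q$. Together with (\ref{track}) and the Herglotz bound on $m_n'$, this proves
\begin{equation}
m_n(\gamma_n(\xi))-\nu\prec1/h_n .
\label{char}
\end{equation}

Regularity enters only now. Put $s_n=\sum_{l>n}p_l=\Im\gamma_n(0)$. Since $|m_0'(\omega)|\le1/s$,
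\[
|\gamma_n'(0)|=\Bigl|1-m_0'(\omega)\sum_{l\le n}(b_l+i)^{-2}\Bigr|\ge c-\frac{s_n}s,\qquad
|\gamma_n'|\le C,\qquad |\gamma_n''|\le\frac Cs .
\]
Suppose $s_n\le\sqrt s$. By Rouch\'e's theorem, every $z$ with $|z-\gamma_n(0)|\le3\sqrt s$ equals $\gamma_n(\xi)$ for some $|\xi|\le C|z-\gamma_n(0)|$. For this $\xi$ we have $\nu-i=O(s^{-1/2})$, while $\Im z\le4\sqrt s$. Hence (\ref{char}) gives
\begin{equation}
m_n(z)-i\prec1/\Im z\qquad\mbox{if }s_n\le\sqrt s,\ \ |z-\gamma_n(0)|\le3\sqrt s,\ \ \Im z\ge\eta/4 .
\label{local}
\end{equation}
For each $n$ the bound holds simultaneously in $z$, by a union bound over a unit grid and the Herglotz bound on $m_n'$. As $\gamma_r(0)=0$, this proves (a).

For (b), take $\xi=O(\eta)$ with $\gamma_r(\xi)=z$, and $\epsilon=1/100$. Then $\nu-i=O(\eta/s)$ and $\gamma_j(\xi)=\gamma_j(0)+O(\eta)$. The steps with $s_{j-1}>\sqrt s$ have total drift $O(s^{-1/2})$. For the other steps, (\ref{local}) and Cauchy's estimate give $f_1\prec h_j^{-2}$ and $f_2\prec h_j^{-3}$ on $\{j\le\theta\}$. Since $f_1,f_2$ are also bounded deterministically there, the expectation of (\ref{drift}) is $O(p_jh_j^{-5/2})$. Summing,
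\[
\langle\nu_{\min(r,\theta)}\rangle=i+O(\eta^{-3/2}).
\]
The variable $\nu_{\min(r,\theta)}$ is bounded in $L^2$. Outside an event of probability $O(s^{-q})$ it differs from $m(z)$ by at most $\eta^{-3/2}$, by (\ref{track}) and the bound $m'\prec\eta^{-2}$ that follows from (a). This proves (b). $\square$

\medskip
(III) -- Write $b_j=\cot\phi_j$ with $0<|\phi_j|\le\pi/2$, so that $p_j=\sin^2\phi_j$. Define
\[
\tilde u_j=\frac{v_ju_j}{\sin\phi_j},\qquad Z_j=\tilde u_j\tilde u_j^*-1,\qquad
k_j(z)=\tilde u_j^*G(z)\tilde u_j+b_j-\frac{v_j}{p_j}.
\]
The residues of the Herglotz function $k_j$ give the normalized intensities of the eigenstates on scatterer $j$. For real weights with $|q_j|\le p_j^{1/2}/s$ put
\[
Y=\sum_jq_jZ_j,\qquad y(z)=\sum_jq_j\bigl(k_j(z)-m(z)\bigr).
\]
Then $y(z)$ differs from $\tr YG(z)$ by a real constant.

\begin{lemma}
Uniformly in such weights, with all functions evaluated at $z=i\eta$,
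\[
\Bigl\langle{\bf 1}\{|m-i|\le\tfrac18\}\,\bigl(|y|^2+\eta^2\tr(Y\Im G\,Y\Im G)\bigr)\Bigr\rangle\to0 .
\]
\end{lemma}

\noindent{\it Proof.} Both terms are nonnegative. We may therefore replace the indicator by a smooth cutoff $\chi=\chi(m(i\eta))\ge0$, equal to $1$ for $|m-i|\le1/8$ and to $0$ for $|m-i|\ge1/4$. The two terms are quadratic forms in the $q_j$. We estimate an off-diagonal coefficient, calling its indices $1$ and $2$.

Remove these two scatterers, and let $R,\mu,K,D$ refer to the remaining system, with $d=2$. Put $\phi={\rm diag}(\phi_1,\phi_2)$. By (\ref{wood}) the matrix $(\tilde u_j^*G\tilde u_l)$ differs by a real diagonal constant from
\[
\mathsf k=(\cos\phi\,K-\sin\phi)(\sin\phi\,K+\cos\phi)^{-1},
\]
whose diagonal entries are $k_1,k_2$. Introduce the auxiliary S-matrix $\Sigma=(1+iK)(1-iK)^{-1}$, and put $\zeta_j=e^{-2i\phi_j}$. Substitution gives
\begin{equation}
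\mathsf k=2i\,(1+e^{-i\phi}\Sigma e^{-i\phi})^{-1}-i,\qquad
m=\mu+\partial_z\log\frac{\det(1+\Sigma)}{\mathsf d},
\label{cayley}
\end{equation}
where
\[
\mathsf d=(1+\zeta_1\Sigma_{11})(1+\zeta_2\Sigma_{22})-\zeta_1\zeta_2\Sigma_{12}\Sigma_{21}.
\]
The operator ${\cal D}f=\frac12\bigl(\Im f(i\eta)/\eta-\Re f'(i\eta)\bigr)$ sends $G$ to $(\Im G)^2$. The two coefficients are thus
\[
P=(k_1-m)\overline{(k_2-m)},\qquad
Q=\tr(Z_1\Im G\,Z_2\Im G)=|(\Im\mathsf k)_{12}|^2-{\cal D}(\tr\mathsf k-m).
\]

Regard $\chi,P,Q$ as functions of $(\phi_1,\phi_2)$ through (\ref{cayley}), with $R,u_1,u_2$ fixed. At $\phi_1=0$ the first scatterer is absent. Then $Z_1=u_1u_1^*-1$ and $k_1-m=\tr Z_1G$, and nothing else depends on $u_1$. So $\langle\chi P\rangle$ and $\langle\chi Q\rangle$ vanish at $\phi_1=0$, and likewise at $\phi_2=0$. We may therefore replace $\chi P$ and $\chi Q$ by their mixed differences
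\[
\delta f=f(\phi_1,\phi_2)-f(0,\phi_2)-f(\phi_1,0)+f(0,0).
\]
These satisfy $|\delta f|\le|\phi_1\phi_2|\sup|\partial_{\phi_1}\partial_{\phi_2}f|$.

Put $\sigma=s^{1/100}\eta^{-1/2}$. Let $\Omega$ be the event that $|\mu-i|\le\sigma^2$ and $\|D\|\le\sigma$ throughout $|z-i\eta|\le\eta/2$. It does not depend on $\phi_1,\phi_2$. Its complement has probability $O(s^{-q})$, by Lemma 1(a), the bound $|m-\mu|\le2/\Im z$, and (\ref{gauss}).

The complement of $\Omega$ is negligible. For all values of the angles, $\chi$ vanishes unless $|\mu(i\eta)-i|\le1/2$. We also have
\[
1-\Sigma^*\Sigma=4(1+iK^*)^{-1}\Im K\,(1-iK)^{-1},\qquad \|K'\|\le\|\Im K\|/\eta .
\]
Hence the mixed derivatives of $\chi P$ and $\chi Q$ are bounded by a fixed polynomial in $\|K\|$ and $\|(\Im K)^{-1}\|$ at $i\eta$. By (\ref{gauss}), the contribution of $\Omega^c$ is $O(|\phi_1\phi_2|s^{-q})$.

On $\Omega$ we have $\chi=1$ for all angles, and
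\[
\Sigma=\tfrac i2D+O(\sigma^2).
\]
On the disc $|z-i\eta|\le\eta/4$ we also have $\mu'=O(\sigma^4)$, $\mu''=O(\sigma^6)$ and $m-\mu=O(\sigma^3)$. We expand in powers of $\Sigma$ and $\bar\Sigma$. A remainder of order $n$ is $O(\sigma^n)$ together with its angular derivatives, so its mixed difference is $O(|\phi_1\phi_2|\sigma^n)$. In particular $\delta P=O(|\phi_1\phi_2|\sigma^2)$.

For $Q$ we average the polynomial terms over $u_1,u_2$. In doing so we drop the restriction on $D$, at a cost $O(|\phi_1\phi_2|s^{-q})$. By (\ref{D}), a joint cumulant of $n\ge2$ entries of $D$ and $\bar D$ is $O(\eta^{1-n})$. If no entry is conjugated, it is a constant times $\mu^{(n-1)}$. In particular $\langle D_{12}D_{21}\rangle=\mu'$. There are three contributions.

First, (\ref{cayley}) gives
\[
\delta(\tr\mathsf k-m)=-i(\zeta_1-1)(\zeta_2-1)D_{12}D_{21}+O(|\phi_1\phi_2|\sigma^3).
\]
The mean is $O(|\phi_1\phi_2|\sigma^3)$ on $|z-i\eta|\le\eta/4$, and ${\cal D}$ supplies a further factor $1/\eta\le\sigma^2$.

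The other two contributions come from the exact formula
\begin{equation}
|(\Im\mathsf k)_{12}|^2=\frac{|\Sigma_{12}|^2+|\Sigma_{21}|^2}{|\mathsf d|^2}
+2\Re\frac{\zeta_1\zeta_2\Sigma_{12}\Sigma_{21}}{\mathsf d^2}.
\label{off}
\end{equation}
In the first fraction,
\begin{align*}
\delta|\mathsf d|^{-2}={}&4\Re[(\zeta_1-1)\Sigma_{11}]\,\Re[(\zeta_2-1)\Sigma_{22}]\\
&+2\Re[(\zeta_1-1)(\zeta_2-1)\Sigma_{12}\Sigma_{21}]+O(|\phi_1\phi_2|\sigma^3).
\end{align*}
Up to $O(|\phi_1\phi_2|\sigma^5)$ we are left with quartic monomials in $D,\bar D$. Their fourth cumulants are $O(\eta^{-3})$. In a monomial containing $D_{11}$ or its conjugate all pairings vanish, because $D_{11}$ is uncorrelated with the other entries and their conjugates. Each remaining monomial has three unconjugated or three conjugated factors. Every pairing then contains $\mu'$ or its conjugate, and is $O(\sigma^6)$.

The mixed difference of the second fraction in (\ref{off}) has the form $\phi_1\phi_2D_{12}D_{21}\,\varphi(K)$. Here $\varphi$ is deterministic, holomorphic and uniformly bounded near $K=i$. Expand $\varphi$ to second order in $K-i=D+(\mu-i)$. Only unconjugated cumulants occur, and the average over $u_1,u_2$ is
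\[
\phi_1\phi_2\bigl[\varphi(i)\,\mu'(i\eta)+O(\sigma^5)\bigr].
\]
On $\Omega$ we have $\mu'(i\eta)=m'(i\eta)+O(\sigma^5)$. Lemma 1(b) and Cauchy's formula give $\langle{\bf 1}_\Omega\,m'(i\eta)\rangle=O(\eta^{-5/2})$, which is $O(\sigma^5)$ as well.

Altogether,
\[
|\langle\chi P\rangle|\le C(p_1p_2)^{1/2}\sigma^2,\qquad
|\langle\chi Q\rangle|\le C(p_1p_2)^{1/2}\sigma^5 .
\]
The diagonal coefficients are $|k_j-m|^2$ and $\tr(Z_j\Im G)^2\le(\Im k_j)^2+\Im m/\eta$. Multiplied by $\chi$, they have bounded means by (\ref{gauss}) and (\ref{cayley}). Finally $\sum_j|q_j|p_j^{1/2}\le1$ and $\sum_jq_j^2\le1/s$. The expectation in the lemma is thus at most $C(\sigma^2+\eta^2\sigma^5+\eta^2/s)$, which tends to zero. $\square$

\medskip
(IV) -- Fix non-real points $z,w_1,\dots,w_n$. Let $\Phi$ be a smooth function of the values $m(w_l)$. We include conjugate points in the list, so that $\partial_l\Phi$ denotes the Wirtinger derivative in $m(w_l)$. Define
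\[
{\cal E}(\Phi)=\Phi\Bigl[m^2+1+\Bigl(\frac2\beta-1\Bigr)m'\Bigr](z)
+\frac2\beta\sum_l\partial_l\Phi\;\partial_{w_l}\frac{m(z)-m(w_l)}{z-w_l}.
\]
We use Theorem 1.5 of Ref.~\cite{BH}, which states the following. \emph{Let $\beta>0$ be rational. Let $m$ be a random Herglotz function whose measure is a locally finite sum of unit masses and whose values have moments of all orders. If $\langle{\cal E}(\Phi)\rangle=0$ for all non-real $z,w_l$ and all products $\Phi=\prod_lm(w_l)$, including $\Phi=1$, then the poles of $m$ have the law $\Sine$.}

Let $F$ be a smooth function of finitely many values $m(w_l)$, and put $\nabla F=-\sum_l\partial_lF\,G(w_l)^2$. Gaussian integration by parts in $u=u_j$, with $v=v_j$, gives
\[
\Bigl\langle F\Bigl[u^*Gu-(1-v\,u^*Gu)\tr G+\Bigl(\frac2\beta-1\Bigr)v\,u^*G^2u\Bigr]\Bigr\rangle
=\frac2\beta\bigl\langle v\,u^*\nabla F\,Gu\bigr\rangle .
\]
After multiplication by $v_j/p_j$ this is the exact identity
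\begin{equation}
\Bigl\langle F\Bigl[1+mk_j+b_j(k_j-m)+\Bigl(\frac2\beta-1\Bigr)k_j'\Bigr](z)
+\frac2\beta\sum_l\partial_lF\;\partial_{w_l}\frac{k_j(z)-k_j(w_l)}{z-w_l}\Bigr\rangle=0 .
\label{one}
\end{equation}
Average (\ref{one}) over $j$ with the weights $p_j/s$. Then $k_j$ becomes the Herglotz function $m+y_1$, and $b_j(k_j-m)$ becomes $y_2$. Here $y_1$ and $y_2$ are the functions $y$ with $q_j=p_j/s$ and $q_j=b_jp_j/s$. Lemma 2 applies to both.

To pass from height $\eta$ to a fixed $z$, let $x_n$ be the levels of $M$ and $Y_{nn}$ the diagonal entries of $Y$ in its eigenbasis. Partial fractions give
\[
y(z)=\Re y(i\eta)+\frac z\eta\Im y(i\eta)+(z^2+\eta^2)\sum_n\frac{Y_{nn}}{(x_n-z)(x_n^2+\eta^2)} .
\]
Keeping only diagonal terms of the trace,
\[
\sum_n\frac{\eta^4\,Y_{nn}^2}{(x_n^2+\eta^2)^2}\le\eta^2\tr\bigl(Y\Im G(i\eta)\,Y\Im G(i\eta)\bigr).
\]
Put $\rho=1+|m(i)|$. Let $\Theta^2$ be the sum of $|y|^2+\eta^2\tr(Y\Im G\,Y\Im G)$ at $i\eta$ over the two choices of weights. By the Cauchy--Schwarz inequality, $y_1$ and $y_2$ are $O(\Theta\rho^{1/2})$ on compact sets off the real axis. So are their derivatives.

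Take $F=\chi_1\Phi$. Here $\chi_1=\chi_1(m(i\eta))$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $i$ and supported in $|m-i|\le1/8$. The terms in which $\chi_1$ is differentiated are bounded by $C|\Phi|\Im(m+y_1)(i\eta)/\eta$ on its support. We obtain
\begin{equation}
|\langle\chi_1{\cal E}(\Phi)\rangle|\le
C\Bigl\langle\chi_1\Theta\rho^{1/2}\Bigl(\rho|\Phi|+\sum_l|\partial_l\Phi|\Bigr)\Bigr\rangle+\frac C\eta\sup|\Phi| .
\label{approx}
\end{equation}
By Lemma 2, $\langle\chi_1\Theta^2\rangle\to0$. By Lemma 1, $\chi_1=1$ with probability tending to one.

First choose $z=i$ and $\Phi=\bar m^2(1+|m|^2)^{-3/2}$, evaluated at $i$. The Herglotz bounds give $\Re{\cal E}(\Phi)\ge\rho-C$. Then (\ref{approx}) reads
\[
\langle\chi_1\rho\rangle\le C+C\langle\chi_1\Theta^2\rangle^{1/2}\langle\chi_1\rho\rangle^{1/2}.
\]
So $\langle\chi_1\rho\rangle$ is bounded, and the laws of $m$ are tight.

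From now on let $m$ denote a subsequential limit. Convergence of Herglotz functions implies vague convergence of their measures, so the measure of $m$ is a locally finite sum of unit masses. On the support of a compactly supported $\Phi$ the variable $\rho$ is bounded. Hence (\ref{approx}) gives $\langle{\cal E}(\Phi)\rangle=0$ for all such $\Phi$.

To obtain moments, put $\Xi=m(z)^2+1$ and $\psi=\psi_0(m(z)/L)$. Here $\psi_0$ is smooth and compactly supported, has values in $[0,1]$ and equals $1$ near zero. Take $\Phi=\bar\Xi|\Xi|^{2q-2}\psi^{2q}$ with an integer $q\ge1$. Since $|m|/L$ is bounded on the support,
\[
\langle|\Xi\psi|^{2q}\rangle\le C_{z,q}\bigl\langle(1+|m|\psi)|\Xi\psi|^{2q-1}+|m\psi|^2|\Xi\psi|^{2q-2}\bigr\rangle .
\]
As $|m\psi|^2\le1+|\Xi\psi|$, Young's inequality bounds the left side uniformly in $L$. Thus $m(z)$ has all moments. By dominated convergence $\langle{\cal E}(\Phi)\rangle=0$ holds for polynomials too, and the quoted theorem identifies the poles as $\Sine$.

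Finally, $\Phi=\bar\Xi$ at $z=iy$ gives $\langle|\Xi|^2\rangle\le C\langle|\Xi||m|/y+|m|^2/y^2\rangle$. Hence $\langle|\Xi|^2\rangle\to0$ and $m(iy)\to i$ in probability as $y\to\infty$. By (\ref{poles}), all subsequential limits have the same law. This proves Theorem 1.

\medskip
(V) -- Theorems 2 and 3 follow from Theorem 1 and a continuity property: channels and perturbations of finite strength see only the limiting function $\mu$.

\begin{lemma}
Let $(A_N,a_N)$ be admissible with limit $\mu$.

{\rm(a)} After adding finitely many independent scatterers with fixed $b_j$, the sequence is again admissible. The law of its limit is determined by that of $\mu$.

{\rm(b)} Fix finitely many pairs $(z_\alpha,U_\alpha)$ with $\Im z_\alpha>0$, and put
\[
R_\alpha=(A_N+U_\alpha B'+U_\alpha^2a_N-z_\alpha)^{-1},\quad
\mu_\alpha=\tr R_\alpha-a_N,\quad {\cal K}_\alpha=W^*R_\alpha W-a_N .
\]
For every smooth compactly supported function $\Phi$ of the $\mu_\alpha$ and ${\cal K}_\alpha$, the mean $\langle\Phi\rangle$ has a limit determined by the law of $\mu$.
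\end{lemma}

\noindent{\it Proof.} Realize the convergence to $\mu$ almost surely. The function $\mu$ has no linear term, so the tails of $\sum_n(1+x_n^2)^{-1}$ are small uniformly in $N$. By (\ref{D}), for every fixed $d$ the matrix $K$ converges in law, jointly with the trace, to a limit determined by $\mu$. Since $\mu$ has infinitely many poles, the limit has $\Im K>0$. The second formula in (\ref{wood}) is continuous there, and it changes $\mu(iy)$ by at most $d/y$. This proves (a).

For (b) we replace $B'$ by scatterers, following Lindeberg's method. Write $a=a_N$ and ${\cal K}_\alpha=\mu_\alpha+(W^*R_\alpha W-\tr R_\alpha)$. The last term is linear in $R_\alpha$, with $L^q$ norms bounded by a constant times the Hilbert--Schmidt norm $\|R_\alpha\|_{\rm HS}$. Averaging $\Phi$ over $W$ therefore gives a function $\Psi$ of the pairs $(\mu_\alpha,R_\alpha)$ whose derivatives in this norm are bounded uniformly in $N$. It vanishes when some $|\mu_\alpha|$ is large. Note that $\|R_\alpha\|_{\rm HS}^2=\Im\mu_\alpha/\Im z_\alpha$.

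Regard $\Psi$ as a function of a tuple of matrices $A_\alpha$, with $R_\alpha=(A_\alpha-z_\alpha)^{-1}$. For small $\epsilon$ and $e_\alpha=\epsilon U_\alpha$, consider the Markov operators of the steps
\[
\Pi_1:\ A_\alpha\to A_\alpha+e_\alpha B+e_\alpha^2a,\qquad
\Pi_2:\ A_\alpha\to A_\alpha+\frac{e_\alpha}{1-ae_\alpha}\,uu^*-e_\alpha .
\]
A vanishing denominator is avoided by an arbitrarily small change of $a$. Put $X=uu^*-1$ and drop the index $\alpha$. To second order the changes in $R$ are
\begin{equation}
-eRBR+e^2(RBRBR-aR^2)\quad\mbox{and}\quad -eRXR+e^2(RXRXR-aRuu^*R).
\label{steps}
\end{equation}
The matrices $B$ and $X$ are centred and have the same covariance. So $\Pi_1\Psi$ and $\Pi_2\Psi$ have the same expansion $\Psi+\epsilon^2{\cal L}\Psi$. We check that the remainders are $O(\epsilon^3)$ uniformly in $N$, $a$ and the $A_\alpha$.

The operator $\Pi_1$ is the semigroup of ${\cal L}$ at time $\epsilon^2$. Under ${\cal L}$, the matrix $R$ has drift $U^2(\mu R^2+(2/\beta-1)R^3)$ and noise $-URBR$, and $\mu$ has their traces. These coefficients are polynomial maps of $(\mu,R)$, bounded in terms of $|\mu|$ and $\|R\|_{\rm HS}$ uniformly in $N$ and $a$. Hence ${\cal L}^2\Psi$ is bounded, and the remainder is $O(\epsilon^4)$.

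For $\Pi_2$ only starting points with bounded $\mu_\alpha$ matter, since the step is a small energy shift followed by a change of rank one. By (\ref{wood}) the new resolvent is $R-eRuu^*R/(1+eK)$, evaluated at $z+e$. The variables $\|Ru\|$ and $|K|$ have bounded moments. Outside an event of probability $O(\epsilon^3)$ the denominator is at least $1/2$ in modulus. The error in (\ref{steps}) then has trace norm at most $\epsilon^3$ times a polynomial in these variables. Taylor's formula for $\Psi$ gives the remainder $O(\epsilon^3)$.

The operators $\Pi_1$ and $\Pi_2$ are commuting contractions, because both add independent matrices. With $n=\epsilon^{-2}$ we get
\[
\|\Pi_1^n\Psi-\Pi_2^n\Psi\|_\infty\le n\|\Pi_1\Psi-\Pi_2\Psi\|_\infty\le Cn^{-1/2}.
\]
Started from $A_\alpha=A_N$, the mean of $\Pi_1^n\Psi$ is $\langle\Phi\rangle$. By (\ref{wood}), the mean of $\Pi_2^n\Psi$ is that of a bounded continuous function, independent of $a$, of the trace and of the matrix $K$ with $d=n+\Lambda$. It converges as in (a). Letting $N\to\infty$ and then $n\to\infty$ proves (b). $\square$

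\medskip
\noindent{\it Proof of Theorem 2.} By Theorem 1 the sequence $(M,a)$ is admissible with limit $m_\beta$. So is the Gaussian ensemble $M=\sqrt NB$, for which $\kappa=i$, ${\cal F}'(\kappa)=-1$ and $s=N$. Lemma 3(b) gives the same vague limit for the two sequences. In the Gaussian case $M+UB'$ is again Gaussian, with $\tau=N+U^2$. Theorem 1 and (\ref{D}) then show that the limit is a probability law, and that its levels are $\Sine$ for each $U$. This proves convergence in law for $\Im z_\alpha>0$.

Now let $x$ be real. If no level lies within distance $\ell\le1$ of $x$, then
\[
\|{\cal K}(x,U)-{\cal K}(x+i\epsilon,U)\|\le C_x\,\epsilon\,\ell^{-2}\,\|\Im{\cal K}(i,U)\| .
\]
The excluded event has limiting probability $O(\ell)$, and $\Im{\cal K}(i,U)$ is tight. Letting $\epsilon\to0$ and then $\ell\to0$ extends the convergence to real energies. $\square$

\medskip
\noindent{\it Proof of Theorem 3.} Apply Lemma 3(a) to the scatterers, and then Lemma 3(b), without channels, to the Gaussian part. The perturbed trace has a vague limit, determined by the law of $\mu$.

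Suppose the poles of $\mu$ are $\Sine$. By (\ref{poles}), $\mu$ has the law of $m_\beta$, so we may compute this limit with a Gaussian $A_N$ of variance $N$ and with $a_N\to0$. Then $A_N+V_N$ has the form (\ref{model}), with ${\cal F}(\kappa)=-1/\kappa+O(1/N)$ near $i$. Theorem 1 applies with $\kappa\to i$, and the limit is $m_\beta$.

Conversely, suppose the perturbed trace converges to $\mu$. Then $(A_N+V_N,a_N)$ is admissible with the same limit. By induction, adding $\ell$ independent copies of $V_N$ gives the limit $\mu$ for every fixed $\ell$. Given $A_N$, this matrix has the form (\ref{model}) with $H=A_N+\ell\tau a_N$. For $E=0$ and $\kappa_0=a_N+i$,
\[
\omega_0-\ell\tau a_N=\ell w_0,\qquad w_0=i\tau-\sum_j\frac1{b_j+i},\qquad \Im w_0>0 .
\]
By Vitali's theorem, $\mu(\ell z)\to i$ in probability, locally uniformly in the upper half-plane. We can therefore choose $N=N(\ell)$ growing so fast that the perturbed traces converge in law to $\mu$ and (\ref{flat}) holds in probability. Along a subsequence (\ref{flat}) holds almost surely. Theorem 1, applied conditionally on $A_N$, shows that the same traces converge to $m_\beta$. Hence $\mu$ has the law of $m_\beta$. $\square$

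\medskip
Some questions remain. The scatterers and channel couplings are Gaussian throughout, and the probe $B'$ in Theorem 2 is independent of the perturbation that mixes the levels. It would be interesting to treat deterministic leads, and to let a single perturbation play both roles. A rate of convergence in $s$ would follow from a quantitative form of the characterization in Ref.~\cite{BH}, since the errors in our loop equations are powers of $s$.

To summarize, the Gaussian ensemble postulated in the theory of parametric S-matrix fluctuations can be replaced by an arbitrary Hamiltonian with a Gaussian perturbation of the form (\ref{model}). At a regular energy, the only requirement is that the spreading width contain a diverging number of levels. Among admissible spectra, stability under one such perturbation, even a single scatterer, is both necessary and sufficient for Wigner--Dyson statistics. In that class it is a complete signature of the random matrix regime.

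\begin{thebibliography}{99}
\bibitem{VWZ} J. J. M. Verbaarschot, H. A. Weidenm\"uller and M. R. Zirnbauer, Phys. Rep. {\bf 129}, 367 (1985).
\bibitem{Macedo} A. M. S. Mac\^edo, {\it Parametric S-matrix fluctuations in quantum theory of chaotic scattering}, Phys. Rev. E {\bf 50}, R659 (1994).
\bibitem{SA} B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. {\bf 70}, 4063 (1993).
\bibitem{RP} N. Rosenzweig and C. E. Porter, Phys. Rev. {\bf 120}, 1698 (1960).
\bibitem{Seba} P. \v Seba, Phys. Rev. Lett. {\bf 64}, 1855 (1990).
\bibitem{Dyson} F. J. Dyson, J. Math. Phys. {\bf 3}, 1191 (1962).
\bibitem{Joh} K. Johansson, Commun. Math. Phys. {\bf 215}, 683 (2001).
\bibitem{CNV} T. Claeys, T. Neuschel and M. Venker, Random Matrices Theory Appl. {\bf 8}, 1950011 (2019).
\bibitem{KT} M. Katori and H. Tanemura, Commun. Math. Phys. {\bf 293}, 469 (2010).
\bibitem{AL} T. Assiotis and F. Li, {\it Infinite-dimensional Dyson Brownian motion(s)}, arXiv:2609.26386.
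\bibitem{ESY} L. Erd\H os, B. Schlein and H.-T. Yau, Invent. Math. {\bf 185}, 75 (2011).
\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. {\bf 346}, 1137 (2019).
\bibitem{CL} Z. Che and B. Landon, Probab. Theory Relat. Fields {\bf 175}, 579 (2019).
\bibitem{NV} J. Najnudel and B. Vir\'ag, {\it The bead process for beta ensembles}, Probab. Theory Relat. Fields {\bf 179}, 589 (2021); arXiv:1904.00848.
\bibitem{BH} P. Bourgade and J. Huang, {\it Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{SW} P. von Soosten and S. Warzel, Lett. Math. Phys. {\bf 109}, 905 (2019); {\it Random characteristics for Wigner matrices}, Electron. Commun. Probab. {\bf 24} (2019).
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Commun. Math. Phys. {\bf 388}, 1005 (2021).
\bibitem{BFB} P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Waves Random Media {\bf 9}, 91 (1999); arXiv:cond-mat/9809022.
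\bibitem{MP} V. A. Marchenko and L. A. Pastur, Mat. Sb. {\bf 72}, 507 (1967); L. A. Pastur, Theor. Math. Phys. {\bf 10}, 67 (1972).
\end{thebibliography}

\end{document}
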